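# A Hybrid of All Achievable Additive Regret Bounds for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid bandit algorithms are usually designed for a short list of difficulty indicators fixed in advance. This paper shows that, for additive indicators in the $K$-armed bandit problem, no list is needed. Call a bounded function $w$ of the loss vector *achievable* if some algorithm tailored to $w$ has regret at most $\sqrt{\sum_t w(\ell_t)}$. We give one parameter-free algorithm whose regret against adaptive adversaries is $O(\sqrt{\log K\cdot\inf_w\sum_t w(\ell_t)})$, plus a term polylogarithmic in the horizon. The infimum is taken in hindsight over all achievable $w$ with a given range. We also characterize achievability, up to a logarithmic factor, by an inequality between variances and gaps. The algorithm can be extended to have best-of-three-worlds and path-length guarantees as well. Finally, we show that no such universal algorithm exists for general semi-bandits, or for indicators that depend on two consecutive rounds.

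## 1 Introduction

We study the adversarial *multi-armed bandit* problem [3]. In round $t$, a player picks one of $K$ arms, and then suffers and observes the corresponding entry of a loss vector $\ell_t\in[0,1]^K$. The worst-case regret over $T$ rounds is $\Theta(\sqrt{KT})$.

Many loss sequences are far easier than the worst case. *Data-dependent* bounds capture this by replacing $T$ with a *difficulty indicator*, such as

$$L^*=\min_i\sum_{t=1}^T\ell_{ti},\qquad Q_2=\min_c\sum_{t=1}^T\|\ell_t-c\|_2^2,\qquad V_1=\sum_{t=1}^{T-1}\|\ell_t-\ell_{t+1}\|_1 .$$

Ito [13, 14] pointed out that a player rarely knows beforehand which indicator will be small, and hence which algorithm to run. He designed *hybrid* algorithms that adapt to all three at once, as well as to stochastic and corrupted stochastic environments.

This resolves the choice among three indicators, but each new indicator raises it again. Two questions remain. Which indicators admit a regret bound at all? Can one algorithm attain all of them, including those that nobody has yet proposed?

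### 1.1 Contributions of this work

We answer both questions for *additive* indicators. These have the form $\sum_t w(\ell_t)$, or are infima of such sums, where $w$ is any bounded nonnegative function. We assume no convexity, continuity or symmetry. Examples are $KL^*$, $Q_2$, the total gain, the total sparsity, and the sum of any squared norm of the losses.

**One algorithm attains every achievable bound (Theorem 3).** Suppose that regret $\sqrt{\sum_t w(\ell_t)}$ is attainable by some algorithm. That algorithm may know $w$ and the value of the sum, may be inefficient, and need only handle oblivious adversaries. Then Algorithm 1, which knows only $K$ and $T$, attains the same bound against adaptive adversaries. It loses a factor $O(\sqrt{\log K})$ and an additive term polylogarithmic in $T$. It pays nothing for the number of indicators, which is uncountable.

**A test for achievability (Theorems 1 and 2).** Up to an $O(\log K)$ factor, $w$ is achievable exactly when the following holds. Under every distribution of loss vectors, the total variance of any two or more arms is at most the mean of $w$ plus a multiple of their largest gap. New bounds can therefore be proved without designing algorithms. Corollary 1 is an example.

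**Limits (Proposition 1).** The corresponding statement is false for semi-bandits with three items. It is also false for indicators that depend on two consecutive rounds. The particular indicator $V_1$ and the best-of-three-worlds guarantee of [13] can nevertheless be added (Corollary 2).

Table 1: Leading terms of data-dependent regret bounds for $K$-armed bandits.

| Reference | Regret bound |
|---|---|
| Allenberg et al. [2] | $O(\sqrt{KL^*\log K})$ |
| Zhang [23] | $O(\sqrt{KL^*})$ |
| Bubeck et al. [4] | $O(\sqrt{Q_2\log K})$ |
| Ito [13] | $O(\sqrt{K\min\{L^*,Q_2,V_1\}\log T})$ |
| **[This work]** (Theorem 3) | $O\big(\sqrt{\log K\cdot\inf_{w\text{ achievable}}\sum_t w(\ell_t)}\big)$ |

**Remark 1.** For indicators with values in $[0,B]$, our additive term is $O(BK^4\log^7T)$, which we have not optimized. A specialized algorithm can be better for a single indicator. For example, [23] saves the factor $\sqrt{\log K}$ for $L^*$. We do not determine whether this factor is necessary in Theorem 3.

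## 2 Problem settings

Let $K\ge2$ and $T\ge\max\{K,3\}$. In round $t$, the environment chooses $\ell_t\in[0,1]^K$ as a function of $i_1,\dots,i_{t-1}$. The player chooses $i_t\in[K]$ and observes $\ell_{t,i_t}$. Randomized environments are handled by conditioning on their random seed. The regret is

$$R_T(i)=\mathbf E\Big[\sum_{t=1}^T(\ell_{t,i_t}-\ell_{ti})\Big],\qquad R_T=\max_iR_T(i).$$

### 2.1 Achievable indicators

Throughout, $B\ge1$.

**Definition 1.** A function $w:[0,1]^K\to[0,B]$ is *achievable at horizon $N$* if the following holds. For each $W\ge B\sqrt N$, some algorithm has $R_N\le\sqrt W$ on every fixed sequence with $\sum_{t=1}^Nw(\ell_t)\le W$.

The definition is deliberately weak, so that it covers bounds with lower-order terms. If an algorithm has $R_N\le\sqrt{\sum_tw(\ell_t)}+N^{1/4}$, then $4w$ is achievable with range $[0,4B]$. If a bound involves an infimum over functions $w$, as those for $L^*$ and $Q_2$ do, it holds for each of these functions.

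### 2.2 The variance condition

For a distribution $\nu$ on $[0,1]^K$ and a set $J\subseteq[K]$, let

$$\Delta_J(\nu)=\max_{i\in J}\mathbf E_\nu[\ell_i]-\min_{j\in[K]}\mathbf E_\nu[\ell_j].$$

**Definition 2.** Let $\mathcal W_B$ be the set of functions $w:[0,1]^K\to[0,\infty)$ such that

$$\sum_{i\in J}\mathrm{Var}_\nu(\ell_i)\le\mathbf E_\nu[w]+B\,\Delta_J(\nu)\tag{1}$$

for all finitely supported $\nu$ and all $J$ with $|J|\ge2$. Set $W_B^*=\inf_{w\in\mathcal W_B}\sum_{t=1}^Tw(\ell_t)$.

Applying (1) to a weighted empirical distribution shows that, for any weights $\pi_t\ge0$,

$$\sum_{i\in J}\min_u\sum_t\pi_t(\ell_{ti}-u)^2\le\sum_t\pi_tw(\ell_t)+B\max_{i\in J,\,j\in[K]}\sum_t\pi_t(\ell_{ti}-\ell_{tj}).\tag{2}$$

## 3 Related work

Bandit regret bounds are known in terms of small losses [2, 23], variation and sparsity [4], path-length [22, 5, 24], and the effective loss range given side information [6]. Several such bounds have been combined with one another and with stochastic guarantees [13, 14, 9, 20]. These works treat explicitly specified indicators. Gerchinovitz and Lattimore [11] prove lower bounds for particular indicators and show that some full-information bounds have no bandit analogue.

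With full information, Foster et al. [10] study which adaptive bounds are achievable, and Cutkosky [8] gives general ways to combine guarantees. With bandit feedback, the generic combiner of Agarwal et al. [1] has an overhead of order $\sqrt T$ that also grows with the number of algorithms combined. Some separately attainable bandit guarantees are incompatible [16, 19].

Our algorithm borrows several ideas. We use optimistic predictions [21, 22] updated by a tracking rule [12], as Ito [13] does. Entropy with arm-dependent weights appears in [7], and learning rates that respond to entropy appear in [15]. The bonus that we give to rarely played arms is related to the negative regret terms of [1, 18]. The new step is to choose the learning rates by a saddle-point problem that keeps them proportional to the cumulative losses, up to a common shift. This is what allows us to apply (2).

## 4 A hybrid algorithm

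### 4.1 Preliminary: existing techniques

Given a sampling distribution $x_t$ and a prediction $m_t\in[0,1]^K$, we use the standard unbiased estimator

$$\hat\ell_{ti}=m_{ti}+\frac{\mathbf 1[i_t=i]}{x_{ti}}(\ell_{ti}-m_{ti}).\tag{3}$$

We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\kappa$ with probability at most $e^{-\kappa}$.

### 4.2 Proposed algorithm

Set

$$\kappa=\lceil8\log T\rceil,\qquad\eta=\frac1{K\kappa},\qquad\Lambda=\frac{2^{10}\kappa^2}{\eta^3},\qquad b_0=\frac{16\Lambda}\eta=2^{14}K^4\kappa^6.$$

The algorithm runs in phases, each with a parameter $b\ge b_0$. Within a phase, rounds are numbered from $1$, and $L_t$ and $\hat L_t$ denote the sums of the first $t$ loss vectors and estimates. For $p$ in the probability simplex and $\beta\in[b,\infty)^K$, define

$$G_t(p,\beta)=\hat L_{t-1}^\top p+\sum_i\beta_ip_i(\log p_i-\Lambda)+\Lambda\min_i\beta_i+\eta b\sum_i\log\frac{\beta_i}b.\tag{4}$$

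This function is convex in $p$ and concave in $\beta$.

**Algorithm 1.** For $b=b_0,2b_0,4b_0,\dots$, run the following phase, stopping after $T$ rounds in total.

Initialize $\beta_0=b\mathbf 1$, $m_1=0$ and $S_0=0$. For $t=1,2,\dots$:

1. Compute a saddle point $(q_t,\beta_t)$ of $G_t$, minimizing over $p$ and maximizing over $\beta\ge\beta_{t-1}$.
2. Set $p_{ti}=q_{ti}\exp((c_t-m_{ti})/\beta_{ti})$, where $c_t$ makes $\sum_ip_{ti}=1$.
3. Draw $i_t$ from $x_t=(1-\frac1T)p_t+\frac1{KT}\mathbf 1$, and form $\hat\ell_t$ by (3).
4. Set $\omega_{ti}=\mathbf 1[i_t=i]/(x_{ti}\beta_{ti})$ and $s_{ti}=\omega_{ti}(\ell_{ti}-m_{ti})^2$.
5. Set $m_{t+1,i}=m_{ti}+\omega_{ti}(\ell_{ti}-m_{ti})$ and $S_t=S_{t-1}+\sum_is_{ti}$.
6. End the phase if $S_t\ge b\log K$.

The last term of (4) rewards raising $\beta_i$, and the reward outweighs the cost when $p_i$ is small. An arm that falls behind thus receives a large $\beta_i$, which discounts its contribution to $S_t$. The bonus $-\Lambda\beta_ip_i$ offsets almost all of its deficit, so the algorithm reacts if the arm recovers even slightly. The term $\Lambda\min_i\beta_i$ keeps the two smallest parameters equal, which matches the requirement $|J|\ge2$ in (1).

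### 4.3 Regret analysis

Lemmas 1–4 concern one phase with any parameter $b\ge b_0$. We write $n$ for its length. The proofs are in Appendix A.

**Lemma 1.** *In every round, the saddle point exists and the following hold.*

1. *We have $b\le\beta_{ti}\le bT^4$, and $\min_i\beta_{ti}$ is attained by at least two arms.*
2. *We have $\omega_{ti}\le b_0/(2b)\le1/2$ and $m_{t+1}\in[0,1]^K$.*
3. *There is $z_t\in\mathbb R$ such that $|\hat L_{t-1,i}-z_t-\Lambda\beta_{ti}|\le\eta\Lambda\beta_{ti}/4$ for all $i$.*

The regret within a phase is controlled by $b$ alone.

**Lemma 2.** *For every arm $i$, we have $\sum_{t=1}^n\hat\ell_t^\top p_t-\hat L_{ni}\le4b\log K$.*

It remains to show that a phase with large $b$ rarely ends. For an interval $I$ of rounds, let $Q_{Ii}=\min_u\sum_{t\in I}(\ell_{ti}-u)^2$.

**Lemma 3.** *Given the history before the phase, the following hold with probability at least $1-2T^{-5}$. For all $i$, all $t\le n$ and $t'\in\{t-1,t\}$,*

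$$(1-\eta)\Lambda\beta_{ti}\le L_{t'i}-z_t\le(1+\eta)\Lambda\beta_{ti}.\tag{5}$$

*For all $i$ and every interval $I\subseteq[n]$ with first round $r$,*

$$\sum_{t\in I}s_{ti}\le\frac{4Q_{Ii}}{\beta_{ri}}+3\kappa.\tag{6}$$

This event does not involve $w$. On it, the next bound holds for all indicators together.

**Lemma 4.** *If (5) and (6) hold, then $S_n\le32W_B^*/b+2B\kappa b_0$ for every $B\ge1$.*

The proof splits the phase into at most $1/\eta$ intervals on which each $\beta_{ti}$ is constant up to a factor of two. Applying (2) to one interval does not suffice, since an arm that is far behind overall may be the best arm on that interval. We therefore add the whole history with weight $3\eta$. By (5), this cancels the advantage of such an arm, and the added weights sum to at most $3$ over all intervals.

**Theorem 1.** *For every $B\ge1$, Algorithm 1 satisfies*

$$R_T\le91\,\mathbf E\Big[\sqrt{W_B^*\log K}\Big]+O(BK^4\log^7T).$$

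As an illustration, define

$$Q_i=\min_c\sum_{t=1}^T(\ell_{ti}-c)^2,\qquad M_i=\min_{j\in[K],\,c\in[0,1]}\sum_{t=1}^T\big((\ell_{tj}-c)_++2(c-\ell_{ti})_+\big).$$

We have $\sum_iQ_i=Q_2$, and the choice $c=0$ gives $M_i\le L^*$.

**Corollary 1** (Arm-wise hybrid bound). *Algorithm 1 satisfies*

$$R_T=O\Big(\mathbf E\Big[\sqrt{\log K\textstyle\sum_i\min\{Q_i,M_i\}}\Big]+K^5\log^7T\Big).$$

The sum is at most $\min\{Q_2,KL^*\}$ and can be much smaller. Suppose that one arm has constant loss $1/2$ and the others alternate between $1/2$ and $1$. Then $L^*$, $Q_2$ and $V_1$ are all $\Omega(T)$, whereas every $M_i$ is zero.

We can also retain the guarantees of [13]. In its corrupted stochastic regime, the losses before corruption are i.i.d., with a unique best arm $i^*$ and gap $\Delta$. The corruptions have total $\ell_\infty$-norm at most $C$.

**Corollary 2** (Path-length and best-of-three-worlds bounds). *A single parameter-free algorithm satisfies the bound of Theorem 1 up to a constant factor, as well as*

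$$R_T=O\big(\sqrt{K\,\mathbf E[V_1]\log T}+K\log T\big).$$

*In the corrupted stochastic regime, it also satisfies*

$$R_T(i^*)=O\Big(\frac{K\log T}\Delta+\sqrt{\frac{CK\log T}\Delta}\Big).$$

## 5 Achievable indicators

### 5.1 Necessity of the variance condition

**Theorem 2.** *There is an absolute constant $c_0$ such that, if $w:[0,1]^K\to[0,B]$ is achievable at a horizon $N\ge K^3$, then*

$$c_0\big(w+B\sqrt{K/N}\big)\in\mathcal W_{c_0B}.$$

The proof changes a fraction $\Delta_J(\nu)$ of the rounds so that the arms in $J$ tie for best. It then hides a small advantage in the noise of one of them.

### 5.2 The hybrid of all achievable bounds

**Theorem 3.** *Let $\mathcal C_B$ be the set of all $w:[0,1]^K\to[0,B]$ that are achievable at some horizon $N\ge T^3$. For every $B\ge1$ and every adaptive adversary, Algorithm 1 satisfies*

$$R_T=O\Bigg(\mathbf E\Bigg[\sqrt{\log K\cdot\inf_{w\in\mathcal C_B}\sum_{t=1}^Tw(\ell_t)}\Bigg]+BK^4\log^7T\Bigg).$$

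*The same holds for the algorithm of Corollary 2.*

*Proof.* Since $N\ge T^3$ and $T\ge K$, we have $N\ge K^3$ and $T\sqrt{K/N}\le1$. Theorem 2 then gives $W^*_{c_0B}\le c_0(\sum_tw(\ell_t)+B)$ for every $w\in\mathcal C_B$. Apply Theorem 1. ∎

Conversely, if a bounded $w$ satisfies (1), then Theorem 1 shows that $O(\log K)\cdot w$ is achievable at all large horizons. Thus (1) characterizes achievability up to this factor.

### 5.3 Semi-bandits and indicators with memory

For a function $\phi:[0,1]\to[0,1]$, consider the following indicators.

- **(a)** Take the semi-bandit problem with items $0,1,2$ and actions $\{0,1\}$ and $\{0,2\}$. The player suffers and observes both chosen entries. Let $W_\phi$ count the rounds in which $\ell_{t1}=\ell_{t2}=\phi(\ell_{t0})$ fails.
- **(b)** Take the two-armed bandit problem. Let $W_\phi$ count the rounds $t\ge2$ in which $\ell_{t1}=\ell_{t2}=\phi(\ell_{t-1,1})=\phi(\ell_{t-1,2})$ fails.

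**Proposition 1.** *In both cases, each $\phi$ admits an algorithm with regret $O(\sqrt{W_\phi}+\log^7T)$ on every fixed sequence. However, for large $T$, every algorithm has regret $\Omega(\sqrt T)$ on some fixed sequence with $\min_\phi W_\phi\le\sqrt T$.*

An analogue of Theorem 3 would give regret $\tilde O(T^{1/4})$ on these sequences, so none exists in either setting.

## A Appendix

We use $\kappa\ge6$, $\eta\le1/12$ and $\eta\Lambda=2^{10}\kappa^2/\eta^2$. Let $\Phi_t=G_t(q_t,\beta_t)=\max_{\beta\ge\beta_{t-1}}\min_pG_t(p,\beta)$. Since $\beta_{t-1}$ is feasible in round $t$,

$$\Phi_1\ge-b\log K,\qquad\Phi_{t+1}\ge\min_p\big\{G_t(p,\beta_t)+\hat\ell_t^\top p\big\}.\tag{7}$$

### A.1 Proof of Lemma 1

We use induction on $t$, so assume $m_1,\dots,m_t\in[0,1]^K$. Then $\|\hat\ell_r\|_\infty\le1+KT\le2T^2$ for $r<t$.

*Existence and size of $\beta_t$.* Let $\bar\beta$ be the average entry of $\beta$. Evaluate (4) at the uniform distribution. Using $\min_i\beta_i\le\bar\beta$ and $\log y\le y$, we obtain

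$$\min_pG_t(p,\beta)\le2T^3-\bar\beta\log K+\frac{\bar\beta}\kappa\le2T^3-\frac{\bar\beta}2\log K.\tag{8}$$

The minimax theorem gives a saddle point when $\beta$ is restricted to a bounded box. By (8), this point avoids the upper faces of the box once the box is large enough. By concavity, it is then a saddle point of the unrestricted problem.

By (7), $\Phi_t\ge-b\log K-2T^3$. Together with (8), this gives $\bar\beta_t\le12T^3+2b\le bT^3$. Hence $\beta_{ti}\le K\bar\beta_t\le bT^4$.

*Optimality in $\beta$.* The entropy term forces $q_{ti}>0$. The right derivative of $G_t(q_t,\cdot)$ in $\beta_i$ is nonpositive at $\beta_t$, so

$$q_{ti}(\log q_{ti}-\Lambda)+\Lambda\,\mathbf 1[i\text{ is the unique minimizer of }\beta_t]+\frac{\eta b}{\beta_{ti}}\le0.$$

We have $q\log q+\Lambda(1-q)\ge0$ on $(0,1]$. Thus no arm is the unique minimizer, which completes part 1. It also follows that

$$q_{ti}\Big(\Lambda+\log\frac1{q_{ti}}\Big)\ge\frac{\eta b}{\beta_{ti}}\ge\eta T^{-4}.\tag{9}$$

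The left-hand side is at most $2\Lambda\sqrt{q_{ti}}$. Since $2\Lambda/\eta\le2^{11}\eta^{-6}$,

$$\log\frac1{q_{ti}}\le2\log\frac{2\Lambda T^4}\eta\le16+\frac{12}\eta+\kappa\le\frac{\eta\Lambda}4.\tag{10}$$

Substituting (10) into (9) gives $q_{ti}\beta_{ti}\ge\eta b/(2\Lambda)$.

Because $m_t\in[0,1]^K$, the normalizer $c_t$ lies in $[0,1]$. Hence $x_{ti}\ge p_{ti}/2\ge q_{ti}/4$, and

$$\omega_{ti}\le\frac{8\Lambda}{\eta b}=\frac{b_0}{2b}.$$

So $m_{t+1,i}$ is a convex combination of $m_{ti}$ and $\ell_{ti}$. This proves part 2 and completes the induction.

*Optimality in $p$.* There is a multiplier $z_t$ such that

$$\hat L_{t-1,i}+\beta_{ti}(\log q_{ti}+1-\Lambda)=z_t\qquad\text{for all }i.\tag{11}$$

Part 3 follows from (10) and (11). ∎

### A.2 Proof of Lemma 2

By (11) and Step 2, the gradient of $G_t(p,\beta_t)+m_t^\top p$ at $p_t$ is a constant vector. Put $Z=\hat\ell_t-m_t$. For $p$ in the simplex, we therefore have

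$$G_t(p,\beta_t)+\hat\ell_t^\top p=G_t(p_t,\beta_t)+\hat\ell_t^\top p_t+\sum_i\Big[Z_i(p_i-p_{ti})+\beta_{ti}\Big(p_i\log\frac{p_i}{p_{ti}}-p_i+p_{ti}\Big)\Big].$$

The minimum of the $i$-th bracket over $p_i\ge0$ is $-\beta_{ti}p_{ti}(e^{-Z_i/\beta_{ti}}-1+Z_i/\beta_{ti})$. Since $|Z_i|/\beta_{ti}\le\omega_{ti}\le1/2$, this is at least

$$-\frac{p_{ti}Z_i^2}{\beta_{ti}}=-\frac{p_{ti}}{x_{ti}}s_{ti}\ge-2s_{ti}.$$

Also $G_t(p_t,\beta_t)\ge\Phi_t$. Applying (7) repeatedly gives

$$\min_p\big\{G_n(p,\beta_n)+\hat\ell_n^\top p\big\}\ge-b\log K+\sum_{t=1}^n\hat\ell_t^\top p_t-2S_n.$$

At the $i$-th unit vector, the expression in braces is at most $\hat L_{ni}+4\eta bK\log T\le\hat L_{ni}+b/2$.

Finally, $S_t$ grows by at most $1/2$ per round, so $S_n\le b\log K+1/2$. The quantity in the lemma is thus at most $3b\log K+b/2+1\le4b\log K$. ∎

### A.3 Proof of Lemma 3

All processes below are stopped at the end of the phase.

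*Proof of (5).* Fix $i$. Put

$$\zeta_t=\omega_{ti}(\ell_{ti}-m_{ti}),\qquad X_t=\sum_{r\le t}\frac{\hat\ell_{ri}-\ell_{ri}}{\beta_{ri}}.$$

The increment of $X_t$ equals $\zeta_t$ minus its conditional mean. By Lemma 1, $|\zeta_t|\le1/2$ and

$$\sum_t\zeta_t^2=\sum_t\omega_{ti}s_{ti}\le\frac{b_0}{2b}S_n\le b_0\kappa.$$

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp(\gamma X_t-\gamma^2\sum_{r\le t}\zeta_r^2)$ is a supermartingale for $\gamma=\pm b_0^{-1/2}$. Except with probability $2e^{-\kappa}$, Ville's inequality gives

$$\max_t|X_t|\le2\kappa\sqrt{b_0}=\eta\Lambda/4.$$

The sequence $\beta_{ri}$ is nondecreasing in $r$. Summation by parts therefore yields

$$|\hat L_{t-1,i}-L_{t-1,i}|=\Big|\sum_{r<t}\beta_{ri}(X_r-X_{r-1})\Big|\le2\beta_{ti}\max_r|X_r|\le\frac{\eta\Lambda\beta_{ti}}2.$$

Combining this with part 3 of Lemma 1 and $0\le\ell_{ti}\le1\le\eta\Lambda\beta_{ti}/4$ gives (5).

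*Proof of (6).* For $u\in[0,1]$, the update in Step 5 satisfies

$$(m_{t+1,i}-u)^2=(1-\omega_{ti})(m_{ti}-u)^2+\omega_{ti}(\ell_{ti}-u)^2-(1-\omega_{ti})s_{ti}.$$

Since $\omega_{ti}\le1/2$, telescoping gives

$$\sum_{t\in I}s_{ti}\le2\sum_{t\in I}\omega_{ti}(\ell_{ti}-u)^2+2.\tag{12}$$

The summand $\omega_{ti}(\ell_{ti}-u)^2$ lies in $[0,1]$ and has conditional mean $(\ell_{ti}-u)^2/\beta_{ti}$. Fix $i$, $u$ and $r$. Use $e^y\le1+2y$ on $[0,1]$ and Ville's inequality. Except with probability $e^{-\kappa}$, every interval $I$ starting at $r$ satisfies

$$\sum_{t\in I}\omega_{ti}(\ell_{ti}-u)^2\le2\sum_{t\in I}\frac{(\ell_{ti}-u)^2}{\beta_{ti}}+\kappa.\tag{13}$$

Take a union bound over $i$, $r$ and $u\in\{0,1/T,\dots,1\}$. For the grid point nearest to the mean of $\ell_{ti}$ on $I$, we have $\sum_{t\in I}(\ell_{ti}-u)^2\le Q_{Ii}+1$. Then (12) and (13) give (6), because $4/b+2\le\kappa$.

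The total failure probability is at most $K(2+T(T+1))e^{-\kappa}\le2T^{-5}$. ∎

### A.4 Proof of Lemma 4

Fix $w\in\mathcal W_B$. Let $W$ be the sum of $w(\ell_t)$ over all $T$ rounds, and let $W_I$ be the sum over an interval $I$.

Define the *level* of arm $i$ in round $t$ as $\lfloor\log_2(\beta_{ti}/b)\rfloor$. Levels never decrease, and by Lemma 1 they lie in $\{0,\dots,\kappa-1\}$. The phase therefore splits into at most $K\kappa=1/\eta$ intervals on which all levels are constant.

Fix such an interval $I=[r,t]$ and a level $k$. Let $J_k$ be the set of arms whose level on $I$ is at most $k$. If $J_k$ is nonempty, then $|J_k|\ge2$ by part 1 of Lemma 1. Define weights

$$\pi_\tau=\mathbf 1[\tau\in I]+3\eta\,\mathbf 1[1\le\tau\le t].$$

For $i\in J_k$ and any arm $j$, (5) gives

$$L_{ti}-L_{tj}\le\Lambda\big((1+\eta)\beta_{ti}-(1-\eta)\beta_{tj}\big),$$

$$L_{r-1,j}-L_{r-1,i}\le(1+\eta)\Lambda\beta_{rj}\le(1+\eta)\Lambda\beta_{tj}.$$

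We have $(1+3\eta)(1-\eta)\ge1+\eta$ and $(1+3\eta)(1+\eta)\le2$. Hence

$$\sum_\tau\pi_\tau(\ell_{\tau i}-\ell_{\tau j})=(1+3\eta)(L_{ti}-L_{tj})+(L_{r-1,j}-L_{r-1,i})\le2\Lambda\beta_{ti}\le2^{k+2}\Lambda b.$$

Since $\pi_\tau\ge1$ on $I$ and $w\ge0$, inequality (2) now yields

$$\sum_{i\in J_k}Q_{Ii}\le W_I+3\eta W+2^{k+2}B\Lambda b.$$

An arm of level $k$ belongs to $J_k$ and has $\beta_{ri}\ge2^kb$. Therefore

$$\sum_i\frac{Q_{Ii}}{\beta_{ri}}\le\sum_{k=0}^{\kappa-1}\frac1{2^kb}\sum_{i\in J_k}Q_{Ii}\le\frac2b(W_I+3\eta W)+4B\Lambda\kappa.$$

Sum over the at most $1/\eta$ intervals and apply (6):

$$S_n\le\frac{32W}b+\frac{16B\Lambda\kappa}\eta+\frac{3K\kappa}\eta\le\frac{32W}b+2B\kappa b_0.$$

Taking the infimum over $w$ completes the proof. ∎

### A.5 Proof of Theorem 1

Let $b^*$ be the parameter of the last phase. The uniform mixing in Step 3 costs at most $1$ in total. Unbiasedness and Lemma 2, summed over phases, give

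$$R_T\le1+8\,\mathbf E[b^*]\log K.$$

Since $S_n\le T/2$, a phase with $b>T$ cannot end through Step 6. Hence $b^*\le\max\{b_0,2T\}$ always holds.

There are at most $T$ phases. So with probability at least $1-2T^{-4}$, the event of Lemma 3 holds in all of them. On this event, either $b^*=b_0$ or the phase with $b=b^*/2$ ended through Step 6. In the latter case, Lemma 4 gives $b\log K\le32W_B^*/b+2B\kappa b_0$, and hence

$$b\log K\le\sqrt{32W_B^*\log K}+2B\kappa b_0.\tag{14}$$

Thus $R_T\le16\sqrt{32}\,\mathbf E[\sqrt{W_B^*\log K}]+O(B\kappa b_0)$. Finally, $16\sqrt{32}<91$ and $\kappa b_0=O(K^4\log^7T)$. ∎

### A.6 Proof of Corollary 1

For each $i$, let $w_i(\ell)$ be either $(\ell_i-c)^2$ or $(\ell_j-c)_++2(c-\ell_i)_+$, where $j$ and $c\in[0,1]$ may depend on $i$.

We claim that $\mathrm{Var}_\nu(\ell_i)\le\mathbf E_\nu[w_i]+\Delta_J(\nu)$ for $i\in J$. This is immediate for the first choice. For the second,

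$$\mathrm{Var}_\nu(\ell_i)\le\mathbf E_\nu|\ell_i-c|=\mathbf E_\nu[\ell_i-c]+2\,\mathbf E_\nu(c-\ell_i)_+\le\Delta_J(\nu)+\mathbf E_\nu[w_i].$$

Hence $\sum_iw_i\in\mathcal W_K$. Minimizing over the choices gives $W_K^*\le\sum_i\min\{Q_i,M_i\}$, and Theorem 1 applies. ∎

### A.7 Proof of Corollary 2

Consider Algorithm 1 of [13] with the unit vectors as actions. It computes observable numbers $0\le\alpha_{ti}\le\mathbf 1[i_t=i]$. For a run of at most $T$ rounds, put $Y=\sqrt{K\log T\sum_{t,i}\alpha_{ti}}$. We use three facts from [13, Appendices A.3 and A.4].

1. On every sample path, its estimated regret against $(1-K/T)e_i+\mathbf 1/T$ is $O(Y+K\log T)$. This is the derivation of (20)–(24) there, before expectations are taken.
2. We have $\sum_{t,i}\alpha_{ti}=O(V_1+K)$, by Lemma 3 there.
3. The conditional mean of $\alpha_{ti}$ is at most $2\min\{x_{ti},1-x_{ti}\}$, by (26) there.

Proceed in stages with budgets $g=K\log T,\,2K\log T,\,4K\log T,\dots$. In each stage, run that algorithm afresh until $Y\ge g$. Then, if $b=g/\log K$ is at least $b_0$, run one phase of our Algorithm 1 with parameter $b$.

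By fact 1 and Lemma 2, each stage has estimated regret $O(g)$. Replacing the comparator in fact 1 by $e_i$ costs at most $K$ in total. Hence $R_T=O(\mathbf E[g^*])$, where $g^*$ is the last budget.

Unless $g^*$ is the first budget, the preceding stage was completed. Either that stage had $b<b_0$, or its phase ended and (14) applies as in Appendix A.5. This gives the bound of Theorem 1 up to a constant.

The completed stage also had $Y\ge g^*/2$. Fact 2 therefore gives the path-length bound.

For the last claim, let $P$ be the expected number of rounds with $i_t\ne i^*$. Fact 3 and Jensen's inequality give $R_T(i^*)=O(\sqrt{KP\log T}+K\log T)$. In the corrupted regime, $R_T(i^*)\ge\Delta P-2C$. Eliminating $P$ proves the claim. ∎

### A.8 Proof of Theorem 2

Fix $\nu$ and $J$ with $|J|\ge2$. Write $\Delta=\Delta_J(\nu)$ and

$$h=\mathbf E_\nu[w]+B\Delta+B\sqrt{K/N}.$$

We show that $\sum_{i\in J}\mathrm{Var}_\nu(\ell_i)\le c_0h$.

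*Step 1: creating a tie.* If $\Delta=0$, let $\nu'=\nu$. Otherwise, let $\mu_i=\mathbf E_\nu[\ell_i]$ and $\bar\mu=\max_{i\in J}\mu_i$. Define $y\in[0,1]^K$ by $y_i=(\bar\mu-\mu_i)/\Delta$ for $i\in J$ and $y_i=1$ for $i\notin J$. Put $\nu'=(\nu+\Delta\delta_y)/(1+\Delta)$, where $\delta_y$ is the point mass at $y$.

Under $\nu'$, every arm in $J$ is optimal, and $\mathbf E_{\nu'}[w]\le\mathbf E_\nu[w]+B\Delta$. Since $\Delta\le1$, the variances $\sigma_i^2$ under $\nu'$ are at least half of those under $\nu$. It thus suffices to bound $v=\sum_{i\in J}\sigma_i^2$. We may assume $v\ge\sqrt{K/N}$, since otherwise $v\le h$. Then $vN\ge K^2$.

*Step 2: perturbing one arm.* Take the algorithm that Definition 1 provides for $W=2Nh$. Let $n_i$ be its expected number of pulls of arm $i$ on i.i.d. losses from $\nu'$, and put $\tilde n_i=n_i+N/K$. Since $\sum_i\tilde n_i=2N$, some $i\in J$ satisfies $\sigma_i^2/\tilde n_i\ge v/(2N)$. Fix this $i$.

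Choose $\theta$ with $|\theta|=1/(4\sigma_i\sqrt{\tilde n_i})$, positive if $n_i\le N/2$ and negative otherwise. We have $|\theta|\le1/2$, because

$$\sigma_i^2\tilde n_i\ge\frac{v\tilde n_i^2}{2N}\ge\frac{vN}{2K^2}\ge\frac12.$$

Reweight the law of $\ell_i$ by the density $1-\theta(\ell_i-\mathbf E_{\nu'}[\ell_i])$. This has three effects.

- The mean changes by $-\theta\sigma_i^2$, whose absolute value $\varepsilon$ is at least $\sqrt{v/(32N)}$.
- The two laws have total variation distance at most $|\theta|\sigma_i\le\sqrt{K/N}$.
- The divergence $\mathrm{KL}(\text{old}\,\|\,\text{new})$ is at most $\theta^2\sigma_i^2$, since $-\log(1-a)\le a+a^2$ for $|a|\le1/2$.

Obtain $\nu''$ from $\nu'$ by changing only coordinate $i$, according to a maximal coupling of these two laws. Then $\mathbf E_{\nu''}[w]\le h$.

*Step 3: lower bound.* By the divergence decomposition [17, Lemma 15.1], the divergence between the player's histories under $\nu'$ and $\nu''$ is at most $n_i\theta^2\sigma_i^2\le1/16$. By Pinsker's inequality, the expected number of pulls of $i$ changes by at most $0.18N$.

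If $\theta>0$, then under $\nu''$ arm $i$ is better than every other arm by at least $\varepsilon$. The other arms are pulled at least $0.32N$ times in expectation.

If $\theta<0$, then another arm of $J$ is optimal under $\nu''$. Arm $i$ has gap $\varepsilon$ and is pulled at least $0.32N$ times in expectation.

In both cases, the regret under $\nu''$ is at least $0.32N\varepsilon\ge\sqrt{vN}/18$.

*Step 4: upper bound.* Under $\nu''$, a Chernoff bound gives

$$\Pr\Big[\sum_tw(\ell_t)>W\Big]\le e^{-Nh/(3B)}\le e^{-\sqrt N/3}.$$

Since $W\ge2\sqrt{KN}\ge8$, the regret is at most

$$\sqrt W+Ne^{-\sqrt N/3}\le\sqrt W+5\le3\sqrt W.$$

Comparing with Step 3 gives $v\le2\cdot54^2h$. The theorem follows with $c_0=4\cdot54^2$. ∎

### A.9 Proof of Proposition 1

For the upper bounds, let $d_t=\phi(\ell_{t0})$ in case (a). In case (b), let $d_t=\phi(\ell_{t-1,i_{t-1}})$, with $d_1=0$. This number is observed and does not depend on the current action.

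Run Algorithm 1 on the losses $(1+\ell_{ti}-d_t)/2$ for $i\in\{1,2\}$. The transformation halves the regret. The transformed loss vector equals $(1/2,1/2)$ in all but $W_\phi+1$ rounds, so Corollary 1 gives the claim.

For the lower bounds, let $\varepsilon=1/(4\sqrt T)$ and let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. Put $\xi_{ti}=\mathbf 1[U_t\le1/2+\varepsilon_i]$, where $(\varepsilon_1,\varepsilon_2)$ is $(0,\varepsilon)$ or $(\varepsilon,0)$. Use the losses

$$\text{(a)}\quad\ell_t=\Big(\frac tT,\ \xi_{t1},\ \xi_{t2}\Big),\qquad\qquad\text{(b)}\quad\ell_{ti}=\frac12\Big(\xi_{ti}+\frac t{T+1}\Big).$$

In both cases the player learns one $\xi_{ti}$ per round, so the two hypotheses have divergence at most $6\varepsilon^2T=3/8$. By Pinsker's inequality, the regret is $\Omega(\sqrt T)$ under one of them.

The argument of $\phi$ determines $t$ in both cases. For each realized sequence, we can therefore choose $\phi$ to return $\ell_{t1}$. Then $W_\phi$ is at most the number of rounds with $\xi_{t1}\ne\xi_{t2}$.

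This number has mean $\sqrt T/4$ and exceeds $\sqrt T$ with probability $e^{-\Omega(\sqrt T)}$. Those sequences contribute $o(1)$ to the expected regret. Hence some sequence with $\min_\phi W_\phi\le\sqrt T$ has regret $\Omega(\sqrt T)$. ∎
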